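# The Sharp Fluctuation Exponent for Bilevel Monotone Inclusion and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the variational inequality of an $\eta$-strongly monotone, $L_1$-Lipschitz operator over the solution set of a monotone inclusion in a real Hilbert space. Splitting methods converge strongly to its solution, but with no uniform rate. We ask instead how many times the iterates can move by $\varepsilon$. For fixed operator constants and problem size, and unrestricted dimension, the best worst-case count among convergent deterministic black-box methods has exact order $\varepsilon^{-\nu}$, where $\nu=\pi/\arcsin(\eta/L_1)$. Regularized Tseng and projection and contraction methods with self-adaptive step sizes attain this order. The inertial hybrid steepest descent methods of Ofem et al. attain it for fluctuations separated by checkpoints that do not depend on the inclusion. The lower bound already holds for affine data. The upper bounds follow from a new inequality for nested variational inequalities, which also gives quasi-orthogonality, with the sharp exponent, for Galerkin approximations of nonlinear strongly monotone Lipschitz equations.

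**Keywords:** monotone inclusion problem; bilevel variational inequality; Tseng method; hybrid steepest descent; fluctuation bound; quasi-orthogonality

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $D:\mathcal H\to\mathcal H$ be monotone and $L_2$-Lipschitz, and let $E:\mathcal H\to2^{\mathcal H}$ be maximal monotone. The monotone inclusion problem (MIP) asks for a point of $S=(D+E)^{-1}(0)$. Suppose that $S\neq\emptyset$ and that $\mathcal F:\mathcal H\to\mathcal H$ is $\eta$-strongly monotone and $L_1$-Lipschitz. Exactly one point is then selected by the bilevel problem

$$\text{find }p^\star\in S\text{ such that }\langle\mathcal Fp^\star,q-p^\star\rangle\ge0,\quad\forall q\in S.\tag{1}$$

Two standard, weakly convergent methods for the MIP have the form

$$\begin{cases}v_k=(I+\lambda_kE)^{-1}(p_k-\lambda_kDp_k),\\ r_k=p_k-v_k-\lambda_k(Dp_k-Dv_k),\\ p_{k+1}=p_k-m_kr_k.\end{cases}\tag{2}$$

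The choice $m_k=1$ is Tseng's method [2]. Taking $m_k$ proportional to $\langle p_k-v_k,r_k\rangle/\|r_k\|^2$ gives the projection and contraction method [3]. To select among the fixed points of a nonexpansive mapping $T$, Yamada [4] used the hybrid steepest descent iteration

$$p_{k+1}=(I-\alpha_k\varrho\mathcal F)Tp_k,\tag{3}$$

a close relative of Moudafi's viscosity method [5]. Ofem et al. [1] combined (2) and (3) with inertial terms and self-adaptive step sizes, and proved strong convergence to $p^\star$.

What does such a theorem say quantitatively? Rates are available for residuals and gap functions [6,7]. Without further assumptions, there is no uniform rate for $\|p_k-p^\star\|$; see Zhang et al. [8] and Remark 2 below. In ergodic theory and proof mining, the usual substitute is a bound on the number of *$\varepsilon$-fluctuations*, that is, of successive moves of length at least $\varepsilon$ [9,10]. A sequence converges strongly exactly when this number is finite for every $\varepsilon>0$.

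For $\mathcal F=I-u$, a monotone scalar quantity gives $O(\varepsilon^{-2})$ fluctuations along the regularization path; see Kohlenbach [11]. The same argument works whenever $\mathcal F$ is a gradient, but a general operator has no potential. For that case, Körnlein [12] and Kohlenbach and Pinto [13] obtained rates of metastability for hybrid steepest descent and viscosity methods. We know of no earlier polynomial fluctuation bound for (1), and of no lower bound that separates it from the gradient case.

We show that the problem is governed by the exponent

$$\nu=\frac{\pi}{\arcsin(\eta/L_1)}\in[2,\infty).\tag{4}$$

In the following summary, constants depend on $\eta,L_1,L_2$, the size of the problem and the control parameters, but not on the dimension.

- Regularized versions of both methods in (2) converge strongly with $O(\varepsilon^{-\nu})$ fluctuations. Their iterates have finite $r$-variation for every $r>\nu$ (Theorem 2).
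- Both algorithms of [1], with all the parameter choices allowed there, have $O(\varepsilon^{-\nu})$ fluctuations separated by suitable checkpoints. The checkpoints do not depend on $D$ or $E$ (Theorem 3).
- No convergent deterministic black-box method has a smaller worst-case order. Each such method also has infinite $r$-variation, for all $r<\nu$, on some infinite-dimensional affine instance (Theorem 4).

Thus, without symmetry, the condition number of the upper level enters the exponent.

The main tool is an inequality for solutions of variational inequalities over nested sets (Theorem 1). Its closest predecessor is Feischl's quasi-orthogonality theorem [14]. That theorem bounds a sum of $N$ squared Galerkin increments by $O(N^{1-\delta})$, for some $\delta>0$, for linear uniformly inf-sup stable problems. We require strong monotonicity, but allow nonlinear operators and convex constraints, and we find the best exponent.

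The proof tests the variational inequalities against a fractional difference in the index. Related devices are Kaplan's use of the Hilbert transform for parabolic equations [16] and the multipliers of Zames and Falb [17]. The extremal example uses power weights of the kind introduced by Babenko [18]. The oracle argument follows Nemirovsky and Yudin [19], and it hides constraints at the end of long chains, as in [8].

Section 2 collects definitions and elementary lemmas, and Section 3 contains the main theorems. Section 4 treats viscosity and Galerkin methods. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\kappa=L_1/\eta$. Unless stated otherwise, $\beta=2/\nu\in(0,1]$, so that $\sin(\pi\beta/2)=1/\kappa$. We write $\int\cdot\,d\mathsf m$ for $\frac1{2\pi}\int_{-\pi}^{\pi}\cdot\,d\xi$.

We use the following standard facts [22]. The sum of a maximal monotone operator and an everywhere defined monotone Lipschitz operator is maximal monotone. A maximal monotone operator has a closed graph and nonexpansive resolvents. If it is also strongly monotone, it has exactly one zero.

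**Definition 1.** *A system of $N$ pairs consists of indices $k_1<l_1\le k_2<l_2\le\dots\le k_N<l_N$. Given an infinite set $\mathbb K$ of positive integers, called checkpoints, the system is separated if each interval $(l_i,k_{i+1}]$ contains a checkpoint. For a sequence $\{p_k\}\subset\mathcal H$:*

(a) *$\mathcal N(\varepsilon)$ is the supremum of those $N$ for which some system satisfies $\|p_{l_i}-p_{k_i}\|\ge\varepsilon$ for all $i$;*

(b) *$\mathcal N_{\mathbb K}(\varepsilon)\le\mathcal N(\varepsilon)$ is the same supremum over separated systems;*

(c) *the $r$-variation is finite if the sums $\sum_i\|p_{l_i}-p_{k_i}\|^r$ are bounded over all systems.*

**Definition 2.** *Points $x_0,\dots,x_N$ are $\mathcal F$-ordered if $\langle\mathcal Fx_n,x_m-x_n\rangle\ge0$ whenever $n<m$.*

For example, the solutions of the variational inequalities of $\mathcal F$ over a decreasing family of closed convex sets are $\mathcal F$-ordered.

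**Lemma 1.** *Let $b\in[0,1]$.*

(i) *For $N\ge1$, the coefficient of $z^{N-1}$ in $(1-z)^{-1-b}$ is at most $2N^b$.*

(ii) *If $b>0$, then $(1-z)^b=1-\sum_{j\ge1}\omega_jz^j$ for $|z|\le1$, where $\omega_j\ge0$, $\omega_1=b$ and $\sum_j\omega_j=1$.*

(iii) *For $0<|\xi|\le\pi$, we have $|\arg(1-e^{\mathrm i\xi})^b|=b(\pi-|\xi|)/2$.*

**Proof.** The coefficient in (i) is $\prod_{j=1}^{N-1}(1+b/j)$. The first factor is at most $2$, and $1+b/j\le(j/(j-1))^b$ for $j\ge2$. Part (ii) is the binomial series. Part (iii) follows from $1-e^{\mathrm i\xi}=2\sin(\xi/2)e^{\mathrm i(\xi-\pi)/2}$ for $\xi>0$, and conjugation. □

**Lemma 2.** *Let $0<b\le1$, $C\ge0$ and $y_k\ge0$. If $y_{k+1}\le(1-b/\sqrt k)y_k+C/k$ for all $k\ge1$, then $y_k\le M/\sqrt k$, where $M$ depends only on $b$, $C$ and a bound for $y_1$.*

**Proof.** Choose $M\ge2C/b$ so that the claim holds for $k\le\lceil4/b^2\rceil$. For $k\ge4/b^2$, induction gives
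$$y_{k+1}\le\frac M{\sqrt k}-\frac{Mb}{2k}\le M(k^{-1/2}-k^{-3/2})\le\frac M{\sqrt{k+1}}.\qquad\square$$

## 3. Main Results

**Assumption 1.**

$(A_1)$ *$D$ is monotone and $L_2$-Lipschitz, $E$ is maximal monotone, and $S\ne\emptyset$.*

$(A_2)$ *$\mathcal F$ is $\eta$-strongly monotone and $L_1$-Lipschitz.*

$(A_3)$ *The initial point $p_1$ and the solution of (1) satisfy $\|p_1-p^\star\|\le R$ and $\|\mathcal Fp^\star\|\le L_1R$.*

Condition $(A_3)$ only names the size of the problem. No error bound is assumed.

### 3.1. An Inequality for Ordered Points

Fix $\gamma\in[0,1)$. In Lemma 3 and Theorem 1, put $\theta=\arccos\gamma$ and $\beta=2\theta/\pi$. For $\gamma=\sqrt{1-\kappa^{-2}}$, this agrees with Section 2. Let $\omega_j$ be the weights of Lemma 1 for $b=\beta$. For finitely supported sequences $y,u:\mathbb Z\to\mathcal H$, define
$$B(y,u)=\sum_{n\in\mathbb Z}\sum_{j\ge1}\omega_j\langle y_n,u_n-u_{n+j}\rangle.$$

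**Lemma 3.** *If $\|y_m-y_n\|\le\gamma\|u_m-u_n\|$ for all $m,n\in\mathbb Z$, then*
$$B(u-y,u)\ge\frac{1-\gamma^2}{4\pi}\sum_{n\in\mathbb Z}\|u_{n+1}-u_n\|^2.$$

**Proof.** Expanding squares gives $B(u,u)=\frac12\sum_j\omega_j\sum_n\|u_{n+j}-u_n\|^2$. Hence
$$B(y,y)\le\gamma^2B(u,u).\tag{5}$$

Put $\hat u(\xi)=\sum_nu_ne^{-\mathrm in\xi}$, with values in the complexification of $\mathcal H$. Let $W(\xi)=(1-e^{\mathrm i\xi})^\beta$. By Lemma 1, $\psi:=|\arg W|=\theta(1-|\xi|/\pi)$ lies in $[0,\theta)$ for $\xi\neq0$. Parseval's identity gives
$$B(y,u)=\operatorname{Re}\int W\langle\hat u,\hat y\rangle\,d\mathsf m,\qquad B(u,u)=\int|W|\cos\psi\,\|\hat u\|^2d\mathsf m.$$

If $\gamma>0$, we have
$$\|\hat u\|\|\hat y\|\le\frac{\cos\psi}{2\gamma^2}\|\hat y\|^2+\frac{\gamma^2}{2\cos\psi}\|\hat u\|^2.$$
Multiplying by $|W|$, integrating and using (5), we obtain
$$B(y,u)\le\frac12B(u,u)+\int|W|\frac{\gamma^2}{2\cos\psi}\|\hat u\|^2d\mathsf m.$$
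This also holds for $\gamma=0$, since then $y=0$. As $\cos^2\psi-\cos^2\theta=\sin(\theta+\psi)\sin(\theta-\psi)$, it follows that
$$B(u-y,u)\ge\int|W|\,\frac{\sin(\theta+\psi)\sin(\theta-\psi)}{2\cos\psi}\,\|\hat u\|^2d\mathsf m.$$

Write $d=|1-e^{\mathrm i\xi}|\le\min\{2,|\xi|\}$. Then $|W|=d^\beta\ge d/2$ and $\sin(\theta+\psi)\ge\sin\theta\cos\psi$. By concavity of the sine,
$$\sin(\theta-\psi)=\sin(\theta|\xi|/\pi)\ge(d/\pi)\sin\theta.$$
The integrand is therefore at least $\frac{\sin^2\theta}{4\pi}d^2\|\hat u\|^2$. Another application of Parseval's identity completes the proof. □

**Theorem 1.** *Suppose that $I-\varrho_0\mathcal F$ is $\gamma$-Lipschitz for some $\varrho_0>0$ and $\gamma\in[0,1)$. Let $x_0,\dots,x_N$ be $\mathcal F$-ordered, and put $G=\max_m\langle\mathcal Fx_N,x_N-x_m\rangle$. Then*
$$\frac{1-\gamma^2}{4\pi\varrho_0}\sum_{n=0}^{N-1}\|x_{n+1}-x_n\|^2+\beta\sum_{n=0}^{N-1}\langle\mathcal Fx_n,x_{n+1}-x_n\rangle\le2GN^{1-\beta}.\tag{6}$$
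*Under $(A_2)$, this holds with $(1-\gamma^2)/\varrho_0=\eta$ and $\beta=2/\nu$.*

**Proof.** Set $x_n=x_N$ for all $n<0$ and all $n>N$. With $f=I-\varrho_0\mathcal F$, the sequences $u_n=x_n-x_N$ and $y_n=f(x_n)-f(x_N)$ satisfy the hypothesis of Lemma 3. Since $u_n-y_n=\varrho_0(\mathcal Fx_n-\mathcal Fx_N)$,
$$\frac{B(u-y,u)}{\varrho_0}=\sum_{n=0}^{N-1}\sum_{j\ge1}\omega_j\langle\mathcal Fx_n,x_n-x_{n+j}\rangle-\Big\langle\mathcal Fx_N,\sum_{n=0}^{N-1}\Big(u_n-\sum_{j\ge1}\omega_ju_{n+j}\Big)\Big\rangle.$$

Every term of the first double sum is nonpositive. Keeping only $j=1$ bounds that sum by $-\beta\sum_{n=0}^{N-1}\langle\mathcal Fx_n,x_{n+1}-x_n\rangle$.

The remaining term, including its sign, equals
$$\sum_{m=0}^{N-1}T_m\langle\mathcal Fx_N,x_N-x_m\rangle,\qquad T_m=1-\omega_1-\dots-\omega_m\ge0.$$
The number $\sum_{m<N}T_m$ is the coefficient of $z^{N-1}$ in $(1-z)^{\beta-2}$, so it is at most $2N^{1-\beta}$. As $G\ge0$, Lemma 3 yields (6).

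Under $(A_2)$, take $\varrho_0=\eta/L_1^2$. Then $I-\varrho_0\mathcal F$ is $\gamma$-Lipschitz with $\gamma^2=1-2\varrho_0\eta+\varrho_0^2L_1^2=1-\kappa^{-2}$. □

From now on, $\beta=2/\nu$. For $t>0$, let $x(t)$ be the unique zero of $D+E+t\mathcal F$, and put $x(0)=p^\star$. For $t\ge t'\ge0$, define
$$\Delta(t,t')=\|x(t)-x(t')\|^2+\frac{4\pi\beta}\eta\langle\mathcal Fx(t),x(t')-x(t)\rangle.$$

**Lemma 4.** *Let $(A_1)$ and $(A_2)$ hold. For $t>t'\ge0$,*
$$\langle\mathcal Fx(t),x(t')-x(t)\rangle\ge0,\qquad\|x(t)-x(t')\|\le\frac{t-t'}{t\eta}\|\mathcal Fx(t')\|.\tag{7}$$
*For $t_1\ge t_1'\ge t_2\ge\dots\ge t_N\ge t_N'\ge0$,*
$$\sum_{i=1}^N\Delta(t_i,t_i')\le16\pi\,\frac{\|\mathcal Fp^\star\|^2}{\eta^2}\,N^{1-\beta}.\tag{8}$$
*Consequently, the path has at most $(8\|\mathcal Fp^\star\|/(\eta\varepsilon))^\nu$ fluctuations of size $\varepsilon$, and $x(t)\to p^\star$ as $t\downarrow0$.*

**Proof.** Put $d=x(t')-x(t)$, $g=\mathcal Fx(t)$ and $g'=\mathcal Fx(t')$. Monotonicity of $D+E$ gives $t\langle g,d\rangle\ge t'\langle g',d\rangle$, while $\langle g'-g,d\rangle\ge\eta\|d\|^2$. Hence
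$$(t-t')\langle g,d\rangle\ge t'\eta\|d\|^2,\qquad t\eta\|d\|^2\le(t-t')\langle g',d\rangle,$$
which proves (7).

By (7), the $2N+1$ points $x(t_1),x(t_1'),\dots,x(t_N'),p^\star$ are $\mathcal F$-ordered, and $G\le\|\mathcal Fp^\star\|^2/\eta$. Theorem 1 gives (8). If all $N$ increments have length at least $\varepsilon$, then $N^\beta\varepsilon^2\le16\pi\|\mathcal Fp^\star\|^2/\eta^2$, which gives the count.

In particular, $x(t)$ has a strong limit as $t\downarrow0$. This limit lies in $S$ because the graph of $D+E$ is closed. Monotonicity gives $\langle\mathcal Fx(t),q-x(t)\rangle\ge0$ for every $q\in S$, so the limit solves (1). □

### 3.2. Upper Bounds for Splitting Methods

The algorithms below share the following step. Its control parameters are $\lambda_1>0$, $s\in(0,1)$, nonnegative sequences with $s_k\to0$ and $\sum q_k<\infty$, inertial bounds $\delta_k$, and relaxation factors $\vartheta_k$. The points $p_0,p_1$ are given.

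---

**Splitting step for an operator $D_k$.**

**Step 1:** Choose $\phi_k\ge0$ with $\phi_k\|p_k-p_{k-1}\|\le\delta_k$, and set $w_k=p_k+\phi_k(p_k-p_{k-1})$.

**Step 2:** Compute
$$v_k=(I+\lambda_kE)^{-1}(w_k-\lambda_kD_kw_k),\qquad r_k=w_k-v_k-\lambda_k(D_kw_k-D_kv_k).$$

**Step 3:** Set $z_k=w_k-m_kr_k$, using one of these two rules throughout.

- *Tseng:* $m_k=\vartheta_k$, where $\inf_k\vartheta_k>0$ and $\vartheta_k\le1$.
- *Projection and contraction:* $m_k=\vartheta_k\langle w_k-v_k,r_k\rangle/\|r_k\|^2$, where $\vartheta_k>0$ has a limit in $(0,2)$. If $r_k=0$, the value is immaterial and we put $m_k=1$.

**Step 4:** Update
$$\lambda_{k+1}=\min\left\{\frac{(s+s_k)\|w_k-v_k\|}{\|D_kw_k-D_kv_k\|},\ \lambda_k+q_k\right\},$$
omitting the first entry if its denominator vanishes.

---

**Algorithm 1** (regularized splitting). Let $\alpha_k=k^{-1/2}$ and $\delta_k=1/k$. Perform the splitting step with $D_k=D+\alpha_k\mathcal F$, and set $p_{k+1}=z_k$.

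**Algorithm 2** (hybrid steepest descent). Let $0<\varrho<2\eta/L_1^2$ and $\alpha_k\in(0,1)$, with $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\delta_k/\alpha_k\to0$. Perform the splitting step with $D_k=D$, and set $p_{k+1}=z_k-\alpha_k\varrho\mathcal Fz_k$.

---

Algorithm 2 contains both algorithms of [1]. Algorithm 1 is an iterative regularization scheme of a familiar kind [20,21], and it needs none of $\eta,L_1,L_2,R$ as input.

In this subsection, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\eta,L_1,L_2,R$ and the control parameters, including $\varrho$ and $\{\alpha_k\}$. By (7), $\|x(t)-p^\star\|\le C$ and $\|\mathcal Fx(t)\|\le C$ for all $t$. We write
$$d_k=\|w_k-v_k\|,\qquad a_k=r_k/\lambda_k\in(D_k+E)v_k,\qquad h_k=m_k\lambda_k.$$

**Lemma 5.** *Under Assumption 1, both algorithms have the following properties.*

(i) *For every $k$, $\|a_k\|+\|z_k-w_k\|\le Cd_k$. Also, $d_k\le C\|w_k-q\|$ for every zero $q$ of $D_k+E$.*

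(ii) *Outside a set of at most $C$ exceptional indices, $h_k\in[c,C]$ and*
$$\|z_k-q\|^2\le\|w_k-q\|^2-cd_k^2-2h_k\langle a_k,v_k-q\rangle,\quad\forall q\in\mathcal H.\tag{9}$$

**Proof.** Each $D_k$ is $L$-Lipschitz with $L=L_1+L_2$. By induction,
$$\underline\lambda:=\min\{\lambda_1,s/L\}\le\lambda_k\le\overline\lambda:=\lambda_1+\textstyle\sum_jq_j.$$
Thus $\|r_k\|\le(1+\overline\lambda L)d_k$ and $\|z_k-w_k\|\le\max\{\|r_k\|,\vartheta_kd_k\}$. A zero $q$ satisfies $q=(I+\lambda_kE)^{-1}(q-\lambda_kD_kq)$, so $\|v_k-q\|\le(1+\overline\lambda L)\|w_k-q\|$. This proves (i).

Fix $s<s'<s''<1$. Choose $k_0$ such that, for $k\ge k_0$, we have $s+s_k\le s'$ and $\vartheta_k$ lies in a fixed compact subinterval of $(0,2)$. Call $k$ exceptional if $k<k_0$ or $\lambda_{k+1}<(s'/s'')\lambda_k$. At an index of the second kind, the step size drops by at least $(1-s'/s'')\underline\lambda$. The sum of all drops is at most $\overline\lambda$, so there are at most $C$ exceptional indices.

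At every other index, $\lambda_k\|D_kw_k-D_kv_k\|\le s''d_k$. Therefore $\|r_k\|\ge(1-s'')d_k$ and
$$P_k:=2\langle w_k-v_k,r_k\rangle-\|r_k\|^2=d_k^2-\lambda_k^2\|D_kw_k-D_kv_k\|^2\ge(1-s''^2)d_k^2.$$
If $r_k=0$, then $d_k=0$ and (ii) is immediate. Otherwise, expand
$$\|z_k-q\|^2=\|w_k-q\|^2-\big[2m_k\langle w_k-v_k,r_k\rangle-m_k^2\|r_k\|^2\big]-2h_k\langle a_k,v_k-q\rangle.$$
For Tseng's rule, the bracket is at least $\vartheta_kP_k$. For the other rule, it equals
$$\vartheta_k(2-\vartheta_k)\frac{\langle w_k-v_k,r_k\rangle^2}{\|r_k\|^2}\ge\vartheta_k(2-\vartheta_k)P_k,$$
and $\vartheta_k/2\le m_k\le\vartheta_k/(1-s'')$. This proves (ii). □

**Theorem 2.** *Under Assumption 1, the iterates of Algorithm 1 converge strongly to $p^\star$, and*
$$\mathcal N(\varepsilon)\le C\varepsilon^{-\nu},\quad\forall\varepsilon>0.$$
*Their $r$-variation is finite for every $r>\nu$.*

**Proof.** Write $x_k=x(\alpha_k)$. Strong monotonicity gives $\langle a_k,v_k-x_k\rangle\ge\alpha_k\eta\|v_k-x_k\|^2$. We also have $\|w_k-x_k\|^2\le2d_k^2+2\|v_k-x_k\|^2$. By (9), there is a constant $b\in(0,1/2]$ such that
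$$\|z_k-x_k\|\le(1-b\alpha_k)\|w_k-x_k\|$$
at each nonexceptional index. At an exceptional index, Lemma 5(i) gives the same inequality with an extra factor $C$.

By (7), $\|x_{k+1}-x_k\|\le C/k$, and by construction $\|w_k-p_k\|\le1/k$. Hence
$$\|p_{k+1}-x_{k+1}\|\le\Lambda_k\Big[\Big(1-\frac b{\sqrt k}\Big)\|p_k-x_k\|+\frac Ck\Big],$$
where $\Lambda_k\ge1$ and $\prod_k\Lambda_k\le C$. Lemma 2, applied to $\|p_k-x_k\|/\prod_{j<k}\Lambda_j$, gives $\|p_k-x_k\|\le C_1/\sqrt k$ for a constant $C_1$. In particular, $p_k\to p^\star$.

In a system of $\varepsilon$-fluctuations, at most $(3C_1/\varepsilon)^2$ pairs have $k_i<(3C_1/\varepsilon)^2$. Each remaining pair gives an $\varepsilon/3$-fluctuation of the path. By Lemma 4, $\mathcal N(\varepsilon)\le C(\varepsilon^{-2}+\varepsilon^{-\nu})$. Since $\nu\ge2$, and $\mathcal N(\varepsilon)=0$ for $\varepsilon$ larger than a constant, the stated bound follows.

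Finally, the $j$th largest increment of any system is at most $(C/j)^{1/\nu}$. The $r$th powers of these numbers are summable when $r>\nu$. □

Algorithm 2 allows irregular weights and relaxation factors, so we compare it with the path over whole blocks of iterations.

**Theorem 3.** *Let Assumption 1 hold, and let $\{p_k\}$ be generated by Algorithm 2. There is a set $\mathbb K$ of checkpoints, depending only on $\{\alpha_k\}$, $\{\delta_k\}$ and $\varrho\eta$, such that every separated system of $N$ pairs satisfies*
$$\sum_{i=1}^N\|p_{l_i}-p_{k_i}\|^2\le CN^{1-2/\nu}.$$
*In particular, $\mathcal N_{\mathbb K}(\varepsilon)\le C\varepsilon^{-\nu}$ for all $\varepsilon>0$.*

**Proof.** Put $K_0=1$ and $\sigma_0=1$. For $n\ge1$, let $K_n>K_{n-1}$ be the least integer such that
$$\varrho\eta\sum_{k=K_{n-1}}^{K_n-1}\alpha_k\ge n$$
and, for every $k\ge K_n$,
$$\varrho\eta\alpha_k\le\tfrac12,\qquad\alpha_k\le2^{-n}\sigma_{n-1}^2,\qquad\delta_k\le2^{-n}\alpha_k.$$
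Then put $\sigma_n=2^{-n}\min_{k<K_n}\alpha_k$, so that $\sigma_n\downarrow0$. Let $\mathbb K=\{K_n\}$, and define
$$I_n=[K_n,K_{n+1}),\qquad\Theta_n=\max_{k\in I_n}\|p_k-x(\sigma_{n+1})\|^2.$$

**Claim 1:** *The points $p_k,w_k,v_k,z_k$ lie within distance $C$ of $p^\star$.*

The mapping $I-\varrho\mathcal F$ is $(1-\chi)$-Lipschitz for a constant $\chi\in(0,1]$. Hence $I-\alpha_k\varrho\mathcal F$ is $(1-\chi\alpha_k)$-Lipschitz. At a nonexceptional index, (9) gives $\|z_k-p^\star\|\le\|w_k-p^\star\|$, and so
$$\|p_{k+1}-p^\star\|\le(1-\chi\alpha_k)\|p_k-p^\star\|+C\alpha_k\le\max\{\|p_k-p^\star\|,C/\chi\}.$$
At each of the at most $C$ exceptional indices, Lemma 5(i) gives $\|p_{k+1}-p^\star\|\le C(1+\|p_k-p^\star\|)$. This bounds $p_k$ and $w_k$, and Lemma 5(i) then bounds $v_k$ and $z_k$.

**Claim 2:** *If $n\ge2$ and $I_{n-1}\cup I_n$ contains no exceptional index, then*
$$\Theta_n\le C(\Delta_n+2^{-n}),\qquad\text{where }\Delta_n=\Delta(\sigma_{n-2},\sigma_{n+1}).$$

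Put $q=x(\sigma_{n+1})$, $\tilde q=x(\sigma_{n-2})$ and $\sigma=\sigma_{n-2}\le1$. For $k\in I_{n-1}\cup I_n$, the construction gives
$$\alpha_k\le2^{1-n}\sigma^2,\qquad\delta_k\le2^{1-n}\alpha_k,\qquad\sigma_{n+1}\le2^{-n}\alpha_k.$$
The pairs $(v_k,a_k)$, $(q,-\sigma_{n+1}\mathcal Fq)$ and $(\tilde q,-\sigma\mathcal F\tilde q)$ belong to the graph of $D+E$. By monotonicity and Claim 1,
$$-\langle a_k,v_k-q\rangle\le C\sigma_{n+1},\qquad\langle\mathcal F\tilde q,\tilde q-v_k\rangle\le Cd_k/\sigma.$$
The first inequality and (9) yield
$$\|z_k-q\|^2\le\|p_k-q\|^2-cd_k^2+C2^{-n}\alpha_k.\tag{10}$$
The second, together with Young's inequality, yields
$$\begin{aligned}\langle\mathcal Fq,q-z_k\rangle&=\langle\mathcal Fq-\mathcal F\tilde q,q-z_k\rangle+\langle\mathcal F\tilde q,q-\tilde q\rangle+\langle\mathcal F\tilde q,\tilde q-v_k\rangle+\langle\mathcal F\tilde q,v_k-z_k\rangle\\&\le\tfrac\eta2\|z_k-q\|^2+C\Delta_n+Cd_k/\sigma.\end{aligned}$$
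Consequently,
$$\begin{aligned}\|p_{k+1}-q\|^2&\le(1-2\varrho\eta\alpha_k)\|z_k-q\|^2+2\varrho\alpha_k\langle\mathcal Fq,q-z_k\rangle+C\alpha_k^2\\&\le(1-\varrho\eta\alpha_k)\|z_k-q\|^2+C\alpha_k(\Delta_n+2^{-n})+C\alpha_kd_k/\sigma.\end{aligned}$$
Insert (10). Since $1-\varrho\eta\alpha_k\ge1/2$, the terms containing $d_k$ are bounded by
$$-\tfrac c2d_k^2+C\alpha_kd_k/\sigma\le C\alpha_k^2/\sigma^2\le C2^{-n}\alpha_k.$$
We arrive at
$$\|p_{k+1}-q\|^2\le(1-\varrho\eta\alpha_k)\|p_k-q\|^2+C\alpha_k(\Delta_n+2^{-n}).$$
Iterate this from $k=K_{n-1}$. The product of the contraction factors over $I_{n-1}$ is at most $e^{-n}$, which proves Claim 2.

**Claim 3:** *For every set $J$ of $N$ block indices, $\sum_{n\in J}\Theta_n\le CN^{1-\beta}$.*

Claim 2 covers all but at most $C$ blocks, and $\Theta_n\le C$ for those blocks. Split the other indices into residue classes modulo $3$. Within one class, the intervals $[\sigma_{n+1},\sigma_{n-2}]$ have disjoint interiors, so (8) bounds the sum of the $\Delta_n$. This proves Claim 3.

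Now take a separated system, with $k_i\in I_{n_i}$ and $l_i\in I_{n_i'}$. Then $n_i\le n_i'<n_{i+1}$, and
$$\|p_{l_i}-p_{k_i}\|^2\le3\big(\Theta_{n_i}+\Theta_{n_i'}+\Delta(\sigma_{n_i+1},\sigma_{n_i'+1})\big).$$
Summing, and using Claim 3 and (8), completes the proof. □

**Remark 1.** *Theorem 3 gives a rate of metastability. Given any $g:\mathbb N\to\mathbb N$, put $j_1=1$ and let $j_{i+1}$ be the first checkpoint larger than $j_i+g(j_i)$. On one of the first $\lfloor C\varepsilon^{-\nu}\rfloor+1$ windows $[j_i,j_i+g(j_i)]$, the iterates have diameter less than $\varepsilon$.*

### 3.3. A Matching Lower Bound

**Lemma 6.** *For each $N\ge1$, there are a Euclidean space $V_N$, a linear operator $M_N$ on $V_N$, and a basis $e_1,\dots,e_N$ such that*

(i) *$\|M_N\|\le1$ and $\langle M_Nu,u\rangle\ge\|u\|^2/\kappa$ for all $u$;*

(ii) *$\langle M_Ne_j,e_l\rangle=0$ for $j<l$;*

(iii) *$\|e_j\|\ge1$ and $\|e_1+\dots+e_n\|^2\le2\kappa n^\beta$ for $j,n\le N$.*

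**Proof.** Let $U(\xi)=(1-e^{\mathrm i\xi})^{1-\beta}=\sum_{l\ge0}U_le^{\mathrm il\xi}$, and put $U_l=0$ for $l<0$. Let $V_N$ be the real span of the functions $e_j(\xi)=e^{-\mathrm ij\xi}$, $1\le j\le N$. Define the inner product and the operator by
$$\langle u,v\rangle=\operatorname{Re}\int|U|\,u\bar v\,d\mathsf m,\qquad\langle M_Nu,v\rangle=\operatorname{Re}\int Uu\bar v\,d\mathsf m.$$
The Cauchy–Schwarz inequality gives $\|M_N\|\le1$. Since $|\arg U|\le(1-\beta)\pi/2$, we have $\operatorname{Re}U\ge|U|\sin(\pi\beta/2)=|U|/\kappa$. This proves (i).

Next, $\langle M_Ne_j,e_l\rangle=U_{j-l}$. This proves (ii) and gives $\|e_j\|^2\ge U_0=1$. For $u=e_1+\dots+e_n$, the number
$$\langle M_Nu,u\rangle=\sum_{l=0}^{n-1}(n-l)U_l$$
is the coefficient of $z^{n-1}$ in $(1-z)^{-1-\beta}$. Lemma 1 and (i) now give (iii). □

A *deterministic black-box method* knows $\mathcal F$, $E$, $p_1$ and all constants. In round $k$, it chooses a point $\zeta_k$, receives $D\zeta_k$ and announces $p_{k+1}$. Its choices may depend on the answers received so far in any way. Methods with several evaluations per iteration, such as Algorithms 1 and 2, are covered by repeating the current iterate.

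For a given $\mathcal F$, let $\mathcal C$ be the class of instances with
$$E=0,\qquad Dp=A(p-\hat p),\qquad p_1=0,\qquad\|p^\star\|\le R,$$
where $\hat p\in\mathcal H$ and $A$ is linear, self-adjoint and positive semidefinite, with $\|A\|\le L_2$. The lower level is thus a least-squares problem. If $\mathcal F$ is linear and satisfies $(A_2)$, these instances satisfy Assumption 1.

**Theorem 4.** *Let $0<\eta\le L_1$ and $L_2,R>0$. On a separable infinite-dimensional Hilbert space, there is a linear operator $\mathcal F$ satisfying $(A_2)$ with the following property. Suppose that a deterministic black-box method converges weakly to $p^\star$ on every instance in $\mathcal C$. Then:*

(a) *For every $\varepsilon>0$ and every set $\mathbb K$ of checkpoints, some instance in $\mathcal C$ has*
$$\mathcal N(\varepsilon)\ge\mathcal N_{\mathbb K}(\varepsilon)\ge\Big\lfloor\Big(\frac R{6\sqrt\kappa\,\varepsilon}\Big)^{\nu}\Big\rfloor.$$

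(b) *On some instance in $\mathcal C$, the iterates have infinite $r$-variation for every $r\in(0,\nu)$.*

**Proof.** Let $V=\bigoplus_NV_N$ and $M=\bigoplus_NM_N$. Let $Y=\bigoplus_{n\ge1}Y_n$, where each $Y_n$ is a copy of $\ell_2$. Put
$$\mathcal H=V\oplus Y,\qquad\mathcal F(x,y)=L_1(Mx,y).$$
By Lemma 6, $\mathcal F$ satisfies $(A_2)$.

We prove the following statement. If numbers $\varepsilon_N\ge0$, not all zero, satisfy
$$\sum_NN^\beta\varepsilon_N^2\le\frac{R^2}{32\kappa},\tag{11}$$
then one instance in $\mathcal C$ has $\mathcal N_{\mathbb K}(\varepsilon_N)\ge N$ whenever $\varepsilon_N>0$.

Part (a) follows by taking a single nonzero $\varepsilon_N=\varepsilon$, with $N$ the stated integer if it is positive. For (b), take $\varepsilon_{2^m}=\varepsilon_02^{-m/\nu}/m$ for $m\ge1$, with $\varepsilon_0$ small, and let the other terms vanish. Then (11) holds, and $2^m\varepsilon_{2^m}^r\to\infty$ for $r<\nu$.

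*Construction.* For each $N$ with $\varepsilon_N>0$, in increasing order, list the vectors $2\varepsilon_Ne_1,\dots,2\varepsilon_Ne_N\in V_N$. Call the resulting finite or infinite list $b_1,b_2,\dots$. Indices of these vectors are always restricted to this list. By Lemma 6 and (11),
$$\langle Mb_m,b_n\rangle=0\quad(m<n),\qquad\|x_n\|\le R/2,\quad\text{where }x_n=b_1+\dots+b_n.$$
Here $x_0=0$. The full sum $x_\infty=\sum_nb_n$ exists and also has norm at most $R/2$. Define
$$\ell_m(x)=\langle Mb_m,x-x_\infty\rangle,\qquad\rho_n=\tfrac18\min_{m\le n+1}\|b_m\|.$$
Then $\ell_m(x_n)=0$ for $m\le n$. Choose $\tau_m>0$ with
$$\tau_m\|b_m\|\le2^{-m-1}\min\{1,\rho_m/(\kappa R)\}.$$

An *array* consists of vectors $u_{m,j}\in Y_m$, $j\ge1$, whose nonzero members are orthonormal. Row $m$ is *cut* if one of its entries is zero. An array defines a linear map $Q$ from $\mathcal H$ to square-summable families by
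$$Q(x,y)_{m,1}=\langle y,u_{m,1}\rangle-\tau_m\langle Mb_m,x\rangle,\qquad Q(x,y)_{m,j}=\langle y,u_{m,j}-\tfrac12u_{m,j-1}\rangle\quad(j\ge2).$$
Bessel's inequality gives $\|Q\|\le2$. Put $\hat p=(x_\infty,0)$ and $Dp=\frac{L_2}4Q^*Q(p-\hat p)$. The zero set of $D$ is
$$S=\{(x,y):\langle y,u_{m,j}\rangle=2^{1-j}\tau_m\ell_m(x)\text{ for all }m,j\}.\tag{12}$$
In particular, $\ell_m(x)=0$ on $S$ whenever row $m$ is cut.

**Claim 1:** *If exactly the rows $1,\dots,n$ are cut, the instance belongs to $\mathcal C$, and the $V$-component of $p^\star$ is within $\rho_n$ of $x_n$. If all rows are cut, the instance also belongs to $\mathcal C$.*

In the first case, put
$$y_n=\sum_{m>n}\sum_{j\ge1}2^{1-j}\tau_m\ell_m(x_n)u_{m,j}.$$
By (12), $\tilde p=(x_n,y_n)\in S$. Since $|\ell_m(x_n)|\le R\|b_m\|$, the choice of $\tau_m$ gives $\|y_n\|\le\rho_n/\kappa$.

The vector $\mathcal F(x_n,0)=L_1\sum_{m\le n}(Mb_m,0)$ is orthogonal to $S-S$. Therefore
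$$\eta\|\tilde p-p^\star\|^2\le\langle\mathcal F\tilde p,\tilde p-p^\star\rangle=\langle\mathcal F(0,y_n),\tilde p-p^\star\rangle\le L_1\|y_n\|\,\|\tilde p-p^\star\|.$$
Hence $\|\tilde p-p^\star\|\le\rho_n$ and $\|p^\star\|\le R/2+2\rho_n\le R$.

If all rows are cut, then $\mathcal F\hat p$ is orthogonal to $S-S$. Thus $p^\star=\hat p$, whose norm is at most $R/2$.

**Claim 2:** *The array can be chosen during the run, one column per round, consistently with all earlier answers.*

After seeing $\zeta_k$, choose each $u_{m,k}$ to be either zero or a unit vector of $Y_m$ orthogonal to $u_{m,1},\dots,u_{m,k-1}$ and to $\zeta_1,\dots,\zeta_k$. Such a unit vector exists because $Y_m$ is infinite-dimensional.

In every array completed by this rule, $\zeta_k\perp u_{m,j}$ for all $j\ge k$. The coordinates of $Q(\zeta_k-\hat p)$ with $j>k$ therefore vanish. Hence $D\zeta_k$ depends only on columns $1,\dots,k$, and can be returned in round $k$.

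**Claim 3:** *Cutting the rows one at a time forces the required fluctuations.*

Suppose that exactly the rows $1,\dots,n$ have been cut so far, starting with $n=0$. Consider a continuation in which all further entries are nonzero. By Claims 1 and 2, it describes the run of the method on an instance in $\mathcal C$. Weak convergence and Claim 1 imply that, for all large $k$,
$$|\langle p_k-(x_n,0),(b_m,0)\rangle|\le\tfrac14\|b_m\|^2,\qquad m\in\{n,n+1\}.\tag{13}$$
Choose two such indices $l_n<k_{n+1}$, beyond all iterates announced so far, with a checkpoint in $(l_n,k_{n+1}]$. Follow the continuation until $p_{k_{n+1}}$ is announced, and cut row $n+1$ in the next round. If there is no such row, follow the continuation forever.

The final array has all rows cut. It defines an instance in $\mathcal C$ on which the method produces exactly the recorded iterates. The pairs $(k_n,l_n)$, $n\ge1$, are separated. Applying (13) at stages $n-1$ and $n$ gives
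$$\langle p_{l_n}-p_{k_n},(b_n,0)\rangle\ge\tfrac12\|b_n\|^2.$$
Thus $\|p_{l_n}-p_{k_n}\|\ge\|b_n\|/2\ge\varepsilon_N$ for each of the $N$ vectors $b_n$ in $V_N$. □

**Remark 2.** *The checkpoints in Theorem 4 are arbitrary, so the fluctuations can be postponed for as long as we wish. In particular, no deterministic black-box method has a uniform rate for $\|p_k-p^\star\|$ on $\mathcal C$.*

## 4. Applications

### 4.1. Application to the Viscosity Approximation Method

Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point, and let $f:\mathcal H\to\mathcal H$ be a $\gamma$-contraction. Let $p^\star$ solve (1) with $D=I-T$, $E=0$ and $\mathcal F=I-f$.

**Corollary 1.** *The iteration*
$$p_{k+1}=\alpha_kf(p_k)+(1-\alpha_k)Tp_k,\qquad\alpha_k=\frac1{1+\sqrt k},$$
*satisfies $\mathcal N(\varepsilon)\le C\varepsilon^{-\pi/\arccos\gamma}$. Here $C$ depends only on $\gamma$ and on bounds for $\|p_1-p^\star\|$ and $\|p^\star-f(p^\star)\|$. For no $\gamma\in[0,1)$ can the exponent be lowered.*

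**Proof.** The point $x_k=x(k^{-1/2})$ is fixed by $\alpha_kf+(1-\alpha_k)T$, whose Lipschitz constant is at most $1-(1-\gamma)/(2\sqrt k)$. By (7) and Lemma 2, $\|p_k-x_k\|\le C/\sqrt k$.

Apply Theorem 1 with $\varrho_0=1$ to the ordered points in the proof of Lemma 4. It shows that the path has at most $C\varepsilon^{-\pi/\arccos\gamma}$ fluctuations. The counting argument of Theorem 2 gives the upper bound.

For sharpness, use Theorem 4 with $\eta/L_1=\sqrt{1-\gamma^2}$ and $L_2=1$. For its data, $f=I-(\eta/L_1^2)\mathcal F$ is a $\gamma$-contraction and $T=I-D$ is nonexpansive. □

### 4.2. Application to Nonlinear Galerkin Approximation

Let $\mathcal F$ satisfy $(A_2)$, and let $u$ be its zero. Given closed subspaces $\mathcal H_0\subset\mathcal H_1\subset\cdots$, let $u_n\in\mathcal H_n$ be the Galerkin solution, defined by $\mathcal Fu_n\perp\mathcal H_n$.

Quasi-orthogonality of the increments is one of the axioms in the theory of adaptive finite element methods [15]. The next corollary gives the relaxed form used in [14], with no assumption of linearity, differentiability, compactness or a potential.

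**Corollary 2.** *For all $\ell\ge0$ and $N\ge1$,*
$$\sum_{n=\ell}^{\ell+N-1}\|u_{n+1}-u_n\|^2\le8\pi\kappa^2N^{1-\frac2\pi\arcsin(1/\kappa)}\|u-u_\ell\|^2.\tag{14}$$
*The exponent is sharp for each $\kappa\ge1$, even for affine $\mathcal F$.*

**Proof.** The reversed list $u_{\ell+N},\dots,u_\ell$ is $\mathcal F$-ordered. For $m\ge\ell$, Galerkin orthogonality gives
$$\eta\|u_\ell-u_m\|^2\le\langle\mathcal Fu_\ell,u_\ell-u_m\rangle\le L_1\|u-u_\ell\|\,\|u_\ell-u_m\|.$$
Hence
$$\|u_\ell-u_m\|\le\kappa\|u-u_\ell\|,\tag{15}$$
and $G\le\eta\kappa^2\|u-u_\ell\|^2$. Theorem 1 gives (14).

For sharpness, work in $V_N$. Take $u=e_1+\dots+e_N$ and $\mathcal Fv=L_1M_N(v-u)$, and let $\mathcal H_n$ be spanned by the last $n$ basis vectors. By Lemma 6(ii), $u_n$ is the sum of those vectors. For $\ell=0$, the left side of (14) is at least $N\ge N^{1-\beta}\|u-u_0\|^2/(2\kappa)$. □

As in the linear case [14], this turns estimator reduction and reliability into linear convergence.

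**Corollary 3.** *Suppose that numbers $\mu_n\ge0$ satisfy*
$$\mu_{n+1}^2\le q\mu_n^2+C_1\|u_{n+1}-u_n\|^2,\qquad\|u-u_n\|\le C_2\mu_n,$$
*with $0\le q<1$. Then $\mu_{\ell+N}\le C\rho^N\mu_\ell$ for all $\ell,N$, where $C$ and $\rho<1$ depend only on $q,C_1,C_2,\kappa$.*

**Proof.** By (15), $\|u_{n+1}-u_n\|\le2\kappa C_2\mu_\ell$ for $n\ge\ell$. The recursion then gives $\mu_n\le C\mu_\ell$ whenever $n\ge\ell$. Summing the recursion and using (14), we obtain
$$N\mu_{\ell+N}^2\le C\sum_{n=\ell+1}^{\ell+N}\mu_n^2\le CN^{1-\beta}\mu_\ell^2.$$
Thus $\mu_{\ell+N_0}\le\mu_\ell/2$ for a fixed $N_0$ and all $\ell$, and the result follows. □

## 5. Examples

**Example 1.** Table 1 lists values of (4). For large $\kappa$, the exponent is asymptotic to $\pi\kappa$.

**Table 1.** The fluctuation exponent.

| $\kappa=L_1/\eta$ | $1$ | $2/\sqrt3$ | $\sqrt2$ | $2$ | $10$ |
|---|---|---|---|---|---|
| $\nu$ | $2$ | $3$ | $4$ | $6$ | $\approx31.4$ |

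**Example 2.** Suppose that $\mathcal F=\nabla\Phi$ satisfies $(A_2)$. For $\mathcal F$-ordered points, the classical telescoping argument gives
$$\sum_{n=0}^{N-1}\Big(\frac\eta2\|x_{n+1}-x_n\|^2+\langle\mathcal Fx_n,x_{n+1}-x_n\rangle\Big)\le\Phi(x_N)-\Phi(x_0)\le G.$$
Using this in place of (6), Theorems 2 and 3 hold with exponent $2$ for every $\kappa$. At $\kappa=2$, for instance, a gradient upper level needs only $O(\varepsilon^{-2})$ fluctuations, whereas a nonsymmetric linear one can force order $\varepsilon^{-6}$.

## 6. Conclusions

For a strongly monotone Lipschitz variational inequality over the solutions of a monotone inclusion, the optimal dimension-free number of $\varepsilon$-fluctuations among convergent deterministic black-box methods has order $\varepsilon^{-\pi/\arcsin(\eta/L_1)}$. Regularized Tseng and projection and contraction methods attain this order without knowing the operator constants. For the methods of [1], we proved it for fluctuations separated by checkpoints, and we make no claim about their unrestricted count. The same inequality gives sharp exponents for viscosity approximation and for nonlinear Galerkin quasi-orthogonality. We have not decided whether the variation is finite at the endpoint $r=\nu$, or whether the lower bound extends to randomized methods.
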